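# On Information Theoretic Fairness for Large Databases: A Cubic Law Under Point-Wise Statistical Parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how useful a fair representation of a large database can be. An agent observes $n$ i.i.d. records $X^n$ and releases $Y$, without seeing the tasks $T^n$ or the sensitive attributes $S^n$. It maximizes $I(T^n;Y)$ subject to $I(X^n;Y)\le nr$ and $\chi^2(P_{S^n|y};P_{S^n})\le\epsilon^2$ for every $y$. For one record and small $\epsilon$, Zamani, Özgür and Skoglund approximated this problem and obtained a design from a singular value $\sigma$.

We show that $\sigma$ governs the exact problem for large $n$ and every $\epsilon>0$. The optimal utility stays bounded if $\sigma\le1$ and grows linearly in $n$ if $\sigma>1$. Our main result is that, for noisy tasks, this transition is of third order: the optimal utility per record is of order $(\log\sigma)^3\min\{r,1\}$. The lower bound is attained by masking the singular vector design with a random cut of a graph, and it holds for arbitrary leakage matrices. The converse follows from a dimension-free inequality for reversible Markov chains: the relative entropy at time $(1-\eta)\tau$ is at most the order-two Rényi divergence at time $\tau$ plus $4\eta^3$ times the initial relative entropy. The exponent three is optimal.

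## I. Introduction

In this paper, an agent holds the records $X^n=(X_1,\dots,X_n)$ of $n$ individuals and publishes a single representation $Y$ of the whole database:

$$
\underbrace{(S^n,T^n)}_{\text{latent}}\ \longrightarrow\ \underbrace{X^n}_{\text{observed}}\ \longrightarrow\ \boxed{P_{Y|X^n}}\ \longrightarrow\ Y .
$$

For instance, $X_i$ may be a loan application, $T_i$ the future repayment, and $S_i$ a protected attribute of the applicant. The representation should be short and informative about $T^n$. In addition, no realization of it may move the distribution of $S^n$ by more than $\epsilon^2$ in $\chi^2$-divergence.

This is the problem of [1] for a source with many records. The analysis in [1] is local: it requires $\epsilon$ to lie below a threshold that, for a product source, is exponentially small in $n$. It leaves open whether a fixed fairness budget allows a positive utility per record, and how large that utility can be. We answer the first question for all finite sources, and the second up to constant factors for noisy tasks.

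**Prior works on fairness mechanism design:** Fair representations were introduced in [2]. Their trade-off with utility and compression is studied under perfect parity in [3] and under bounded mutual information in [4]. In [1], the point-wise $\chi^2$ criterion is combined with the local geometry of [5], [6], and a binary design is obtained from a singular vector of a matrix $W^{T;Y}$. That design is the first stage of our mechanism.

**Prior works on privacy mechanism design:** The point-wise $\chi^2$ criterion comes from [7]. In [8], the corresponding problem with $\chi^2$-utility is solved exactly on an explicit range of small budgets. Perfect privacy is treated in [9], and rate constraints in [10], [11].

Masking by a random codeword goes back to Wyner's coset coding [12]. Its analysis through resolvability is developed for relative entropy in [13] and for Rényi divergences in [14], [15]. In [16], universally optimal codes are shown to minimize order-two leakage when the main channel is noiseless. The usual random coding bound pays a Rényi divergence for the leakage but gains only a mutual information in utility. For noisy tasks it can therefore be vacuous near $\sigma=1$; see Example 2.

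**Prior works on spin glasses and Markov semigroups:** Codes whose bits are products of hidden signs were proposed in [17]. We analyze them by a second moment computation of the kind used in [18] and by Guerra's interpolation [19], in the form developed for coding and inference in [20], [21]. For particular rank-one models, cubic growth of the relative entropy above threshold follows from known formulas [21], [22]. Our converse must instead cover every mechanism. It combines the idea behind Stein's interpolation theorem [23] with the contractivity of Markov semigroups at complex times [24], [25]. Mixing in relative entropy and in $L^2$ is studied through hitting times in [26]. To our knowledge, the cubic comparison in Theorem 1 is new.

**Contributions:** Let $g_n^r(\epsilon)$ be the optimal utility and let $\lambda=\log\sigma$. If $\sigma\le1$, we show that $g_n^r(\epsilon)\le\log(1+\sigma^2\epsilon^2)$ for all $n$. If $1<\sigma<\infty$, we show that for every $\epsilon>0$,

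$$
\frac{4a}{3}\,\lambda^3\min\Big\{\frac r{\log2},1\Big\}
\le\liminf_{n\to\infty}\frac{g_n^r(\epsilon)}n
\le\limsup_{n\to\infty}\frac{g_n^r(\epsilon)}n
\le\frac{4\lambda^3\min\{r,H(X)\}}{\big(\lambda+\log\frac1\rho\big)^3}. \tag{1}
$$

Here $a>0$ and $\rho\le1$ are explicit single-record quantities, and $\rho<1$ exactly when $P_{T|X}$ has no zero entry. Both bounds come from finite-length results. These also show that, for noisy tasks near the threshold, the number of records needed to obtain substantial utility is $\lambda^{-3}$ up to a logarithmic factor.

## II. System Model and Problem Formulation

Let $(S_i,X_i,T_i)$, $1\le i\le n$, be independent copies of a triple $(S,X,T)$ on finite alphabets with positive marginals. We do not assume that $P_{S|X}$ is invertible. Logarithms are natural, $D$ is relative entropy, and

$$
\chi^2(Q;P)=\sum_\omega\frac{(Q(\omega)-P(\omega))^2}{P(\omega)},\qquad D_2(Q\|P)=\log\big(1+\chi^2(Q;P)\big).
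$$

Norms of functions are taken with respect to the underlying probability distribution, so that $\|g\|_\alpha=(\mathbb E|g|^\alpha)^{1/\alpha}$. For $r,\epsilon>0$, the design problem is

$$
g_n^r(\epsilon)\triangleq
\sup_{\substack{P_{Y|X^n}:\ (S^n,T^n)-X^n-Y,\\ \chi^2(P_{S^n|y};P_{S^n})\le\epsilon^2\ \ \forall y,\\ I(X^n;Y)\le nr}} I(T^n;Y), \tag{2}
$$

where $Y$ is discrete. For $n=1$, this is the problem of [1].

For a function $q$ on $\mathcal X$, define

$$
Aq(s)=\mathbb E[q(X)\mid S=s],\qquad Bq(t)=\mathbb E[q(X)\mid T=t].
$$

Let $\sigma$ be the least nonnegative constant such that

$$
\|Bq\|_2\le\sigma\|Aq\|_2\quad\text{whenever }\mathbb E\,q(X)=0, \tag{3}
$$

and let $\sigma=\infty$ if no such constant exists. When $0<\sigma<\infty$, finite dimensionality gives a centered $f$ with $Af\ne0$ that attains equality in (3). We scale it so that $\max_x|f(x)|=1$ and set

$$
\lambda\triangleq\log\sigma,\qquad a\triangleq\|Af\|_2^2,\qquad
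\rho\triangleq1-\min_{x,t}\frac{P_{T|X}(t|x)}{P_T(t)}.
$$

Then $a,\rho\in(0,1]$ and $\|Bf\|_2^2=\sigma^2a$. We call the task *noisy* if $\rho<1$. Finally, define a binary variable $U$ by

$$
P_{U|X}(\pm1|x)=\frac{1\pm f(x)}2. \tag{4}
$$

It is uniform, with $\mathbb E[U|S]=Af(S)$ and $\mathbb E[U|T]=Bf(T)$.

**Remark 1.** If $P_{S|X}$ is invertible, the matrix $W^{T;Y}=[\sqrt{P_T}]^{-1}P_{T|X}P_{S|X}^{-1}[\sqrt{P_S}]$ of [1] maps $[\sqrt{P_S}]Aq$ to $[\sqrt{P_T}]Bq$, where brackets denote diagonal matrices. Hence $\sigma$ is its largest singular value on the orthogonal complement of $\sqrt{P_S}$. The channel (4) is the design of [1] at its largest possible amplitude.

**Remark 2.** If $\sigma=0$, then $T$ is independent of $X$ and the utility is zero. If $\sigma=\infty$, some centered $f$ has $Af=0$ and $Bf\ne0$. Applying (4) to a fixed fraction of the records then gives linear utility with perfect parity, as in [9]. From now on, we assume $0<\sigma<\infty$.

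## III. Main Results

In this section, we first prove an entropy inequality for reversible Markov chains and use it to bound (2) from above. We then construct a mechanism whose utility has the same order.

Let $\pi$ be a positive distribution on a finite set $\Omega$. A *reversible generator* is an operator

$$
\mathcal Lg(\omega)=\sum_{\omega'}c(\omega,\omega')\big(g(\omega)-g(\omega')\big),
$$

where $c\ge0$ and $\pi(\omega)c(\omega,\omega')=\pi(\omega')c(\omega',\omega)$. It is self-adjoint and positive semidefinite on $L^2(\pi)$. If $Q$ has density $p$ with respect to $\pi$, the law $Q_\tau$ of the chain at time $\tau$ has density $e^{-\tau\mathcal L}p$. We use the following known result.

**Lemma 1** (Liskevich and Perelmuter [24]; see also [25, Theorem 1]). *Let $u\in[0,1]$, and let $\zeta\in\mathbb C$ satisfy $|\arg\zeta|\le\arccos u$. For every complex function $g$ on $\Omega$,*

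$$
\|e^{-\zeta\mathcal L}g\|_{2/(1+u)}\le\|g\|_{2/(1+u)}.
$$

The cited theorem gives contractivity on $L^\alpha$, $1<\alpha<\infty$, in the sector of half-angle $\arccos|1-2/\alpha|$. The boundary rays follow by continuity. The case $u=1$ is the $L^1$ contractivity of a Markov operator.

**Theorem 1.** *For every reversible generator, every distribution $Q$, every $\tau>0$ and every $\eta\in[0,1]$,*

$$
D(Q_{(1-\eta)\tau}\|\pi)\le D_2(Q_\tau\|\pi)+4\eta^3D(Q\|\pi). \tag{5}
$$

*Proof.* By rescaling $\mathcal L$, we may take $\tau=1$. Let $p=Q/\pi$ and define

$$
p_w=e^{-(1-w)\mathcal L}p\quad(w\in\mathbb C),\qquad
G=\log\|p_0\|_2^2,\qquad \Delta=\log\|p_1\|_2^2-G.
$$

Thus $p_\eta$ is the density of $Q_{1-\eta}$, $G=D_2(Q_1\|\pi)$, and $0\le\Delta\le D_2(Q\|\pi)$. By the spectral theorem, $\|p_w\|_2^2$ is log-convex in real $w$. Therefore

$$
\log\|p_w\|_2^2\le G+w\Delta,\qquad 0\le w\le1. \tag{6}
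$$

In Steps 1–5, we prove

$$
D(Q_{1-\eta}\|\pi)\le G+4\eta^3\Delta. \tag{7}
$$

For $\eta=0$ and for $\eta\ge1/2$, this follows from (6) and $D\le D_2$. Hence, assume $0<\eta<1/2$.

*Step 1: A maximum principle.* Consider the half-disc

$$
\mathbb D=\{z=u+iv:\ |z|\le1,\ u\ge0\}.
$$

For $\kappa>0$ and $z\in\mathbb D$, let

$$
\Psi_\kappa(z)=\log\|p_{\kappa z}\|_{2/(1+u)}-\frac{1-u}2\,G,
\qquad
h(z)=\operatorname{Re}(z-z^3)=u(1-u^2+3v^2).
$$

The function $h$ is harmonic. We claim that, for any constant $K$, if $\Psi_\kappa\le Kh$ on the arc $\{z\in\mathbb D:|z|=1\}$, then $\Psi_\kappa\le Kh$ on all of $\mathbb D$.

On the diameter $u=0$, the operator $e^{i\kappa v\mathcal L}$ is unitary, so $\Psi_\kappa=0=h$. Thus the inequality holds on the whole boundary. By the Gibbs variational formula,

$$
\Psi_\kappa(z)=\max_\mu\Big\{\sum_\omega\mu(\omega)\log|p_{\kappa z}(\omega)|-\frac{1+u}2D(\mu\|\pi)-\frac{1-u}2G\Big\},
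$$

where $\mu$ ranges over distributions on $\Omega$. Each $p_{\kappa z}(\omega)$ is entire in $z$. For fixed $\mu$, the expression in braces is therefore subharmonic or identically $-\infty$. It is at most $Kh$ on the boundary, and hence inside. Maximizing over $\mu$ proves the claim.

*Step 2: Comparing two scales.* Let $z$ lie on the arc and let $\delta>0$. Then

$$
z+\delta\bar z=(1+\delta)z_\delta,\qquad z_\delta\triangleq u+iv\,\frac{1-\delta}{1+\delta}\in\mathbb D.
$$

Consequently, $p_{\kappa z}=e^{-\kappa\delta\bar z\mathcal L}\,p_{\kappa(1+\delta)z_\delta}$. Since $|\arg\bar z|=\arccos u$ and $\operatorname{Re}z_\delta=u$, Lemma 1 gives

$$
\Psi_\kappa(z)\le\Psi_{\kappa(1+\delta)}(z_\delta). \tag{8}
$$

On the arc, we have $1-u^2=v^2$ and $h(z)=4uv^2$. This yields the identity

$$
(1+\delta)^3h(z_\delta)=uv^2\big[(1+\delta)^3+3(1+\delta)(1-\delta)^2\big]=(1+\delta^3)\,h(z). \tag{9}
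$$

*Step 3: The scale $\kappa=1/2$.* Take $\kappa=1/2$ and $\delta=1$ in (8), so that $z_\delta=u$. Since $p_u$ is a probability density, Hölder's inequality gives

$$
\|p_u\|_{2/(1+u)}\le\|p_u\|_1^u\,\|p_u\|_2^{1-u}=\|p_u\|_2^{1-u}.
$$

By (6), for $z$ on the arc,

$$
\Psi_{1/2}(z)\le\Psi_1(u)\le\frac{u(1-u)}2\Delta\le\frac{u(1-u^2)}2\Delta=\frac\Delta8h(z).
$$

By Step 1, $\Psi_{1/2}\le\Delta(1/2)^3h$ on $\mathbb D$.

*Step 4: Passing to smaller scales.* Suppose that $\Psi_{\kappa(1+\delta)}\le K\kappa^3(1+\delta)^3h$ on $\mathbb D$. Then (8), (9) and Step 1 imply

$$
\Psi_\kappa\le K(1+\delta^3)\kappa^3h\quad\text{on }\mathbb D.
$$

Fix $\kappa<1/2$ and a positive integer $j$, and choose $\delta$ so that $\kappa(1+\delta)^j=1/2$. Starting from Step 3 and applying this implication $j$ times, we obtain $\Psi_\kappa\le\Delta(1+\delta^3)^j\kappa^3h$. As $j\to\infty$, we have $\delta=O(1/j)$, so $(1+\delta^3)^j\to1$. Thus

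$$
\Psi_\kappa\le\Delta\kappa^3h\quad\text{on }\mathbb D,\qquad 0<\kappa\le\tfrac12. \tag{10}
$$

*Step 5: Recovering the entropy.* Take a real $z=u\in(2\eta,1)$ and $\kappa=\eta/u$ in (10). Relative entropy is at most the Rényi divergence of order $2/(1+u)>1$. Hence

$$
D(Q_{1-\eta}\|\pi)\le\frac2{1-u}\log\|p_\eta\|_{2/(1+u)}\le G+\frac{2(1+u)}{u^2}\eta^3\Delta.
$$

Letting $u\uparrow1$ proves (7).

*Step 6: Replacing $\Delta$ by $D(Q\|\pi)$.* Consider $j$ independent copies of the chain, which form a reversible chain on $\Omega^j$. Fix $\delta>0$. Let $\widetilde Q$ be $Q^{\otimes j}$ conditioned on the event

$$
\sum_{i=1}^j\log p(\omega_i)\le j\big(D(Q\|\pi)+\delta\big).
$$

The probability $\beta_j$ of this event tends to one by the law of large numbers. The resulting bound on the density of $\widetilde Q$, and the domination $\widetilde Q\le Q^{\otimes j}/\beta_j$, give respectively

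$$
\begin{aligned}
D_2(\widetilde Q\|\pi^{\otimes j})&\le j\big(D(Q\|\pi)+\delta\big)-\log\beta_j,\\
D_2(\widetilde Q_1\|\pi^{\otimes j})&\le jG-2\log\beta_j.
\end{aligned}
$$

By convexity of relative entropy,

$$
jD(Q_{1-\eta}\|\pi)\le D(\widetilde Q_{1-\eta}\|\pi^{\otimes j})+(1-\beta_j)\,j\log\frac1{\min_\omega\pi(\omega)}.
$$

Apply (7) to $\widetilde Q$, bounding its $\Delta$ by $D_2(\widetilde Q\|\pi^{\otimes j})$. Dividing by $j$, and letting $j\to\infty$ and then $\delta\downarrow0$, proves (5). ∎

To apply Theorem 1 to (2), define $\mathsf N_\theta g=\theta g+(1-\theta)\mathbb E\,g(T)$ for functions $g$ on $\mathcal T$ and $\theta>0$. We have $\mathsf N_\theta\mathsf N_{\theta'}=\mathsf N_{\theta\theta'}$. Moreover, $\mathsf N_{e^{-\tau}}^{\otimes n}=e^{-\tau\mathcal L}$, where $\mathcal L$ is the reversible generator that resamples each coordinate from $P_T$ at rate one. The next lemma is a standard tensorization argument.

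**Lemma 2.** *For every function $q$ on $\mathcal X^n$,*

$$
\|\mathsf N_{1/\sigma}^{\otimes n}B^{\otimes n}q\|_2\le\|A^{\otimes n}q\|_2.
$$

*Proof.* For $n=1$, write $q=c+q_0$ with $c$ constant and $q_0$ centered. By (3),

$$
\|\mathsf N_{1/\sigma}Bq\|_2^2=c^2+\sigma^{-2}\|Bq_0\|_2^2\le c^2+\|Aq_0\|_2^2=\|Aq\|_2^2.
$$

Hence $\mathsf N_{1/\sigma}B=MA$ for some linear map $M:L^2(P_S)\to L^2(P_T)$ of norm at most one. Its tensor powers also have norm at most one. ∎

**Theorem 2.** *For all $n$, $r$ and $\epsilon$, if $\sigma\le1$, then*

$$
g_n^r(\epsilon)\le\log(1+\sigma^2\epsilon^2). \tag{11}
$$

*If $\sigma>1$, every feasible representation satisfies*

$$
I(T^n;Y)\le\log(1+\epsilon^2)+4\left(\frac{\lambda}{\lambda+\log\frac1\rho}\right)^3I(X^n;Y). \tag{12}
$$

*Proof.* Fix $y$ and let $q=P_{X^n|y}/P_{X^n}$. By the Markov chain in (2), the densities of $P_{S^n|y}$ and $P_{T^n|y}$ with respect to their priors are $A^{\otimes n}q$ and $B^{\otimes n}q$. Lemma 2 and the fairness constraint give

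$$
\|\mathsf N_{1/\sigma}^{\otimes n}B^{\otimes n}q\|_2^2\le1+\epsilon^2. \tag{13}
$$

Let $\sigma\le1$. Split each factor $L^2(P_T)$ into constants and centered functions. This gives an orthogonal decomposition $B^{\otimes n}q=1+\sum_{j\ge1}\psi_j$ with $\mathsf N_\theta^{\otimes n}\psi_j=\theta^j\psi_j$. By (13),

$$
\chi^2(P_{T^n|y};P_{T^n})=\sum_{j\ge1}\|\psi_j\|_2^2\le\sigma^2\sum_{j\ge1}\sigma^{-2j}\|\psi_j\|_2^2\le\sigma^2\epsilon^2.
$$

Using $D\le D_2$ and averaging over $y$ proves (11).

Now let $\sigma>1$. By the definition of $\rho$,

$$
P'(t|x)\triangleq P_T(t)+\frac{P_{T|X}(t|x)-P_T(t)}\rho
$$

is a channel, and it maps $P_X$ to $P_T$. Let $Q$ be the image of $P_{X^n|y}$ under $n$ uses of $P'$, and let $p=Q/P_{T^n}$. Then $B^{\otimes n}q=\mathsf N_\rho^{\otimes n}p$. Choose

$$
\tau=\lambda+\log\tfrac1\rho,\qquad\eta=\lambda/\tau.
$$

For the resampling chain, $Q_{(1-\eta)\tau}=P_{T^n|y}$. Furthermore, (13) says that $D_2(Q_\tau\|P_{T^n})\le\log(1+\epsilon^2)$. Theorem 1 and data processing give

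$$
D(P_{T^n|y}\|P_{T^n})\le\log(1+\epsilon^2)+4\eta^3D(P_{X^n|y}\|P_{X^n}).
$$

Averaging over $y$ proves (12). ∎

**Remark 3.** For $\sigma\le1$, the total utility of an arbitrarily large database is at most twice the single-record value $\frac12\sigma^2\epsilon^2$ found in [1] when the rate constraint is inactive. Also, the proof treats each $y$ separately. By concavity of the logarithm, Theorem 2 therefore remains valid when the $\chi^2$ constraint holds only on average over $y$.

Next, we construct a representation for $\sigma>1$. We place the records on the edges of a graph and hide a random sign at every vertex. The density of the graph is chosen so that these signs are at their detection threshold when viewed through $S^n$, and above it when viewed through $T^n$.

Fix positive integers $k$ and $m$ with

$$
k\le n,\qquad k\log2\le nr,\qquad m<2ak, \tag{14}
$$

and let

$$
\nu=\frac m{2a}<k,\qquad\ell=\Big\lceil\log_2\Big(1+\frac{km}{\epsilon^2}\Big)\Big\rceil.
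$$

*The code.* Draw $N\sim\mathrm{Poisson}(\nu)$ and put $J=\min\{N,k\}$. For each $e\le J$, draw endpoints $i_e,i'_e$ independently and uniformly from $\{1,\dots,m\}$. Loops and repeated edges are allowed. Also draw independent uniform vectors $C_1,\dots,C_\ell\in\{\pm1\}^J$. The code is public, and we will fix one realization of it.

*The mechanism.* The agent obtains $U_e$ from $X_e$ through (4), independently for $e\le J$. It privately draws uniform signs $\xi\in\{\pm1\}^m$ and a uniform subset $\mathcal I\subseteq\{1,\dots,\ell\}$. It releases

$$
Y_e=U_eV_e,\qquad V_e=\xi_{i_e}\xi_{i'_e}\prod_{j\in\mathcal I}C_j(e),\qquad e\le J. \tag{15}
$$

For every code, $Y$ is uniform on $\{\pm1\}^J$. In particular, $I(X^n;Y)\le k\log2\le nr$.

**Proposition 1.** *For each code, $\chi^2(P_{S^n|y};P_{S^n})$ has the same value $\Gamma$ for all $y$. Averaging over the code, $\mathbb E\,\Gamma\le m2^{-\ell}$.*

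*Proof.* For a fixed code, the posterior density is

$$
\frac{P_{S^n|y}(s^n)}{P_{S^n}(s^n)}=\mathbb E_V\prod_{e\le J}\big(1+y_eV_e\,Af(s_e)\big).
$$

Square this expression using an independent copy $V'$ of $V$, and average over $S^n$. The function $Af$ has mean zero and second moment $a$, and the coordinate-wise product $VV'$ has the same law as $V$. Hence

$$
1+\Gamma=\mathbb E_{V,V'}\prod_{e\le J}(1+aV_eV'_e)=\mathbb E_V\prod_{e\le J}(1+aV_e),
$$

which does not depend on $y$.

Now average over the code. If $\mathcal I\ne\emptyset$, then $V$ is uniform given $J$, and the product has mean one. The event $\mathcal I=\emptyset$ has probability $2^{-\ell}$. On this event, writing $\bar\xi=\frac1m\sum_i\xi_i$, the product has mean

$$
\mathbb E(1+a\bar\xi^{\,2})^J\le\mathbb E(1+a\bar\xi^{\,2})^N=\mathbb E\,e^{m\bar\xi^{\,2}/2}\le m+1.
$$

For the last inequality, $\bar\xi$ takes $m+1$ values, and by Hoeffding's inequality each value $c$ has probability at most $e^{-mc^2/2}$. Thus $1+\mathbb E\,\Gamma\le(1-2^{-\ell})+2^{-\ell}(m+1)$. ∎

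**Proposition 2.** *Averaging over the code,*

$$
\mathbb E\,I(T^n;Y)\ge\frac m2(\sinh2\lambda-2\lambda)-\frac{m}{4(2ak-m)}-\ell\log2.
$$

*Proof.* Let $Y^\circ_e=U_e\xi_{i_e}\xi_{i'_e}$. For a fixed code,

$$
I(T^n;Y)\ge I(T^n;Y,\mathcal I)-H(\mathcal I)=I(T^n;Y^\circ)-\ell\log2. \tag{16}
$$

To estimate $I(T^n;Y^\circ)$, extend the records and the endpoints to infinite i.i.d. sequences, and let $O_e=(i_e,i'_e,T_e,Y^\circ_e)$. Let $P_0$ be the law under which these four components are independent, $T_e\sim P_T$, and the others are uniform. Given $\xi$, the $O_e$ are i.i.d. with density

$$
1+y\,Bf(t)\,\xi_i\xi_{i'}
$$

with respect to $P_0$.

We interpolate between these observations and a Gaussian observation $Z=\sqrt\gamma\,\xi+Z_0$, where $Z_0\sim\mathcal N(0,I_m)$ is independent. Let $\langle\cdot\rangle$ denote conditional expectation given $(O^j,Z)$, and define

$$
F(j,\gamma)=D\big(P_{O^j,Z}\,\big\|\,P_0^{\otimes j}\otimes\mathcal N(0,I_m)\big),\qquad
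R(j,\gamma)=\frac1m\sum_i\mathbb E\langle\xi_i\rangle^2.
$$

Given the endpoints, the marginals of $T^j$ and of $(Y_1^\circ,\dots,Y_j^\circ)$ agree with those under $P_0^{\otimes j}$. Therefore

$$
\mathbb E\,I(T^n;Y^\circ)=\mathbb E\,F(J,0). \tag{17}
$$

We need the variation of $F$ in each argument. Let

$$
\phi(c)=\tfrac12\big[(1+c)\log(1+c)+(1-c)\log(1-c)\big],
$$

so that $c^2/2\le\phi(c)\le\log2$ on $[-1,1]$. By the chain rule,

$$
F(j+1,\gamma)-F(j,\gamma)=\frac1{m^2}\sum_{i,i',t}P_T(t)\,\mathbb E\,\phi\big(Bf(t)\langle\xi_i\xi_{i'}\rangle\big).
$$

The matrix inequality $\langle\xi\xi^{\mathsf T}\rangle\succeq\langle\xi\rangle\langle\xi\rangle^{\mathsf T}$ implies $\sum_{i,i'}\langle\xi_i\xi_{i'}\rangle^2\ge(\sum_i\langle\xi_i\rangle^2)^2$. Together with Jensen's inequality, this gives

$$
\frac{\sigma^2a}2R(j,\gamma)^2\le F(j+1,\gamma)-F(j,\gamma)\le1. \tag{18}
$$

Also, $F(j,\gamma)=F(j,0)+m\gamma/2-I(\xi;Z|O^j)$. The I-MMSE identity [27] states that $\partial_\gamma I(\xi;Z|O^j)=\frac12\sum_i\mathbb E(\xi_i-\langle\xi_i\rangle)^2$. Hence

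$$
\partial_\gamma F(j,\gamma)=\frac m2R(j,\gamma). \tag{19}
$$

Set $\gamma_0=\sigma^2-1$. For $\theta\in[0,1]$, let $N_\theta\sim\mathrm{Poisson}(\theta\nu)$ and

$$
\Phi(\theta)=\mathbb E\,F\big(N_\theta,(1-\theta)\gamma_0\big).
$$

The increments and derivatives of $F$ are bounded, so the Poisson series may be differentiated term by term. Write $R=R(N_\theta,(1-\theta)\gamma_0)$. By (18), (19) and $\nu a=m/2$,

$$
\Phi'(\theta)\ge\mathbb E\Big[\frac{m\sigma^2}4R^2-\frac{m\gamma_0}2R\Big]\ge-\frac{m\gamma_0^2}{4\sigma^2}.
$$

The Gaussian capacity bound $I(\xi;Z)\le\frac m2\log(1+\gamma_0)$ gives $\Phi(0)\ge\frac m2(\gamma_0-\log(1+\gamma_0))$. Therefore

$$
\mathbb E\,F(N,0)=\Phi(1)\ge\frac m2\Big[\gamma_0-\log(1+\gamma_0)-\frac{\gamma_0^2}{2\sigma^2}\Big]=\frac m2(\sinh2\lambda-2\lambda). \tag{20}
$$

Finally, $(N-k)^+\le(N-\nu)^2/(4(k-\nu))$. By (18),

$$
\mathbb E\,F(N,0)-\mathbb E\,F(J,0)\le\mathbb E(N-k)^+\le\frac{\nu}{4(k-\nu)}=\frac m{4(2ak-m)}.
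$$

Combining this with (16), (17) and (20) completes the proof. ∎

**Theorem 3.** *Let $\sigma>1$. For all positive integers $k,m$ satisfying (14),*

$$
g_n^r(\epsilon)\ge\frac m2(\sinh2\lambda-2\lambda)-\frac m{4(2ak-m)}-\log\Big(1+\frac{km}{\epsilon^2}\Big)-2. \tag{21}
$$

*The bound is attained by a representation of at most $k$ bits, computed with $O(k\log(2+k/\epsilon))$ operations.*

*Proof.* Let $L$ denote the right side of (21). If $L\le0$, a constant representation suffices. Otherwise, the choice of $\ell$ and Proposition 1 give

$$
\frac{k\,\mathbb E\,\Gamma}{\epsilon^2}\le1,\qquad
\ell\log2\le\log\Big(1+\frac{km}{\epsilon^2}\Big)+1.
$$

By Proposition 2,

$$
\mathbb E\Big[I(T^n;Y)-\frac{k\Gamma}{\epsilon^2}\Big]\ge L.
$$

Fix a code for which the expression in brackets is at least $L$. Its utility is at least $L$. Since $I(T^n;Y)\le k\log2$ and $L>0$, it also has $\Gamma<\epsilon^2$. By Proposition 1, the fairness constraint then holds for every $y$. Computing (15) takes $O(m+k\ell)$ operations, and $m<2k$. ∎

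We now combine the two bounds. Call a family of sources on fixed alphabets *regular* if there are constants $a_0>0$ and $\rho_0<1$ such that $a\ge a_0$ and $\rho\le\rho_0$ throughout the family. Every compact family with positive $P_X$, positive $P_{T|X}$ and invertible $P_{S|X}$ is regular. Indeed, $a$ is at least $\min_xP_X(x)$ times the square of the least singular value of $A$.

**Corollary 1** (cubic law). *For every source and all $r,\epsilon>0$, the utility $g_n^r(\epsilon)$ is bounded in $n$ if $\sigma\le1$ and is of order $n$ if $\sigma>1$. For $1<\sigma<\infty$, the bounds (1) hold, also when $\epsilon$ is replaced by any sequence with $\log\epsilon_n=o(n)$. In particular, for the sources with $\sigma>1$ in a regular family, both the lower and the upper limit of $g_n^r(\epsilon)/n$ are*

$$
\Theta\big((\log\sigma)^3\min\{r,1\}\big),
$$

*with constants depending only on $a_0$, $\rho_0$ and $|\mathcal X|$.*

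*Proof.* The upper bounds follow from Theorem 2 and $I(X^n;Y)\le n\min\{r,H(X)\}$. For the lower bound, fix $\delta\in(0,1)$ and take

$$
k=\big\lfloor n\min\{r/\log2,1\}\big\rfloor,\qquad m=\lfloor2(1-\delta)ak\rfloor
$$

in (21). The last three terms are $o(n)$. Letting $n\to\infty$ and then $\delta\downarrow0$ gives

$$
\liminf_{n\to\infty}\frac{g_n^r(\epsilon_n)}n\ge a(\sinh2\lambda-2\lambda)\min\Big\{\frac r{\log2},1\Big\}. \tag{22}
$$

It remains to use $\sinh2\lambda-2\lambda\ge\frac43\lambda^3$. The cases $\sigma\in\{0,\infty\}$ are covered by Remark 2. ∎

**Corollary 2** (critical database size). *Fix $r,\epsilon>0$ and a target utility $I_0>\log(1+\epsilon^2)$. Let $n^*$ be the least $n$ with $g_n^r(\epsilon)\ge I_0$. For every regular family there are constants $c_1,c_2>0$ such that, whenever $0<\lambda\le1/2$,*

$$
c_1\lambda^{-3}\le n^*\le c_2\lambda^{-3}\log(1/\lambda).
$$

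*Proof.* The lower bound follows from (12) and $I(X^n;Y)\le nr$. For the upper bound, take $k$ as in the previous proof and $m=\lfloor ak\rfloor$. When $ak\ge1$, (21) gives

$$
g_n^r(\epsilon)\ge\tfrac23\lambda^3(a_0k-1)-\log(1+k^2/\epsilon^2)-\tfrac94.
$$

For $n=\lfloor c_2\lambda^{-3}\log(1/\lambda)\rfloor$ and large $c_2$, the first term is at least a fixed multiple of $c_2\log(1/\lambda)$. The subtracted terms are $O(\log c_2+\log(1/\lambda))$. Thus the right side exceeds $I_0$ once $c_2$ is large enough. ∎

**Remark 4.** The exponent in Theorem 1 is optimal. If $4\eta^3$ could be replaced by a function that is $o(\eta^3)$, the proof of Theorem 2 would give utility $o(\lambda^3)$ per record in Example 2 below. This would contradict (22).

**Remark 5.** The noise assumption cannot be dropped from the cubic law. To see this, let $r\ge\log2$, take $J=n$, and omit the signs $\xi$ from (15). The proofs of Proposition 1 and (16) give $\mathbb E\,\Gamma\le2^{-\ell}(1+a)^n$ and $I(T^n;Y)\ge nI(U;T)-\ell\log2$. Taking the least $\ell$ with $2^{-\ell}(1+a)^n\le\epsilon^2$ yields the usual random coding rate (compare [14], [15]),

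$$
I(U;T)-\log(1+a). \tag{23}
$$

Suppose that $T=X$ is a uniform bit and $S$ is its output through a binary symmetric channel with correlation $1/\sigma$. Then (23) equals $\log\frac2{1+\sigma^{-2}}=\lambda-O(\lambda^2)$, which is linear in $\lambda$.

## IV. Numerical Examples

In this section, we evaluate the bounds for the source of [1] and for a source near the threshold. In both examples, $r\ge\log2$.

**Example 1:** As in [1], let $P_X=[\frac14,\frac34]^{\mathsf T}$ and

$$
P_{T|X}=\begin{bmatrix}0.25&0.4\\0.75&0.6\end{bmatrix},\qquad
P_{S|X}=\begin{bmatrix}0.275&0.32\\0.725&0.68\end{bmatrix}.
$$

Then $f=(1,-\frac13)$, $a\approx5.930\times10^{-4}$ and $\sigma\approx3.2034$. Let $\epsilon=0.05$.

Suppose first that the records are processed independently, with largest $\chi^2$-divergence $\epsilon_i^2$ on record $i$. Fairness requires $\prod_i(1+\epsilon_i^2)\le1+\epsilon^2$. By (3), the total utility is at most $\sigma^2\sum_i\epsilon_i^2\le\sigma^2\epsilon^2<0.026$ nats, whatever the value of $n$. In contrast, for $n=k=10^6$ and $m=1100$, Theorem 3 gives more than $1480$ nats under the same constraint.

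**Example 2:** Let $X$ be uniform on $\{\pm1\}$, and let $T,S\in\{\pm1\}$ satisfy $\mathbb E[T|X]=X/2$ and $\mathbb E[S|X]=X/(2\sigma)$. Then $U=X$, $\rho=1/2$ and $a=1/(4\sigma^2)$. The random coding rate (23) is negative for $1<\sigma\le1.33$. By (1), the optimal utility per record nevertheless lies between $\lambda^3/(3\sigma^2)$ and $8.33\lambda^3$.

We compare this with the weaker constraint $I(S^n;Y)\le\epsilon^2$, which is also considered in [1]. Mask $X^n$ by a random codeword from a codebook of rate just above $I(X;S)$. Channel resolvability [13] gives $I(S^n;Y)\to0$, and the argument of (16) shows that the utility per record can approach $I(X;T)-I(X;S)$. The values below are in nats per record.

| $\lambda=\log\sigma$ | Point-wise $\chi^2$: achievable, by (22) | Point-wise $\chi^2$: upper bound, by (1) | Mutual information: achievable |
|---|---|---|---|
| $10^{-1}$ | $2.7\times10^{-4}$ | $5.6\times10^{-3}$ | $2.4\times10^{-2}$ |
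| $10^{-2}$ | $3.2\times10^{-7}$ | $8.0\times10^{-6}$ | $2.7\times10^{-3}$ |
| $10^{-3}$ | $3.3\times10^{-10}$ | $8.3\times10^{-9}$ | $2.7\times10^{-4}$ |

The last column is linear in $\lambda$. Thus, near the threshold, the optimal utilities under the two fairness criteria differ by a factor of order at least $\lambda^{-2}$.

## V. Conclusion

We have shown that the singular value arising in the local analysis of one record decides whether a database admits a point-wise fair representation with positive utility per record. For noisy tasks, the utility–fairness–compression trade-off follows a cubic law. A graph-based mask with nearly linear encoding time attains this order, and an entropy inequality for reversible Markov chains shows that no mechanism improves on it. The exact leading constant remains open, as does the order of the transition for general task channels with zero entries.
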